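# Compositional Generalization through Mechanism Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model generalizes compositionally when its training data determine its output on combinations of factors that never occur. We ask how far the mechanism-diverse generators of Fu et al. generalize when their latent distribution covers only part of the latent space. For convex supports, and more generally for simply connected supports with connected coordinate slices, the answer is exact. Unpaired conditional laws determine the generator on every combination whose *pairs* of factor values each occur in training. For every smooth generator on a compact latent box, no larger open set is determined. The interactions between factors are unknown and nonparametric. The proof shows that the cells on which two models agree form a nonpositively curved cube complex. An explicit construction shows that neither topological hypothesis can be dropped. It also separates designed from random coverage: with three factors and $n^3$ cells, $3n^2$ chosen cells determine every model, whereas $n^{3-o(1)}$ random cells are needed.

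## 1 Introduction

Which unseen combinations of factors can a factored model generate correctly? Fu et al. [1] study generators $x=g_u(z)$ in which a condition $u$ rescales the response to each latent factor without changing its direction. They identify the factors from unpaired conditional laws, assuming a latent density that is positive on a whole product of intervals. Compositional generalization is one of their motivations, but under that assumption no combination is unseen.

We keep their structural assumption and restrict the latent law to an open set $\Omega$. The assumption compares conditions at a single latent point, so it seems to say nothing outside $\Omega$. With two factors, the data indeed determine nothing further. With three or more, an arbitrarily small training region can determine the entire generator.

We make three contributions.

***(i) An exact extrapolation domain.*** For regular supports, the generator is determined exactly where every pair of coordinates has been observed (Theorem 1). The continuation is Lipschitz stable (Proposition 1).

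***(ii) Arbitrary supports.*** Agreement between models spreads by a local rule, which is Gromov's condition for nonpositive curvature (Proposition 2). Conversely, if two families of disjoint boxes cover the support, nothing outside them is determined in the worst case (Theorem 2). This can happen even when every pair has been observed.

***(iii) Random coverage.*** For three factors, the density of random cells needed to determine all models lies between constant multiples of $1/\log n$ and $1/\log\log n$ (Corollary 1).

## 2 Background and Related Work

**From identifiability to extrapolation.** Lachapelle et al. [2] show that additive decoders extrapolate to the product of the marginal supports. Brady et al. [3] extend this to decoders that are additive up to a polynomial of degree at most two. Our slice condition resembles their aligned-connectedness. These are the closest results we know that both identify latent variables and extrapolate. They allow vector-valued factors and reach a larger set than ours, but their interactions have finitely many parameters. Our class is incomparable with theirs and contains interactions of every order. We also prove a converse for each individual model.

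**Other routes.** Wiedemer et al. [4] treat a known composition function with observed latent variables. Šola et al. [5] extrapolate interactions between observed covariates by exploiting pre-additive noise. Yi et al. [6] extrapolate to unseen conditions under a common latent support.

**Conjugate nets.** In classical language, a mechanism-diverse family is a conjugate net together with some of its Combescure transforms. Darboux [7] showed that a conjugate net is determined by its coordinate surfaces through a point; Lemmas 1–3 below are forms of his results. Bobenko and Suris [10] study a related hull, obtained by completing squares, for discrete integrable equations. Our counterexamples use the fundamental transformation of Jonas and Eisenhart [8] and its matrix form [9]. The matrices encode products by directed paths, as in Valiant [15]. What we add is the domain determined by a general regular support, its sharpness, and the obstruction for irregular supports.

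## 3 Where Does a Factored Model Extrapolate?

### 3.1 Partial Latent Support

Let $d\ge2$, and let $Z$ be a product of $d$ nondegenerate intervals. Maps on $Z$ are assumed to extend to a neighborhood with the same smoothness. A *model* is a finite family of proper $C^2$ embeddings $g_u:Z\to\mathbb R^{d_x}$, with reference condition $u=0$, that satisfies the following assumption.

**Assumption 1 (Mechanism diversity [1]).** There are nonzero gains $a_{u,i}(z)$ such that
$$\partial_i g_u=a_{u,i}\,\partial_i g_0 .$$
At each point of a dense subset of $Z$, every pair $i\ne j$ has $a_{u,i}\ne a_{u,j}$ for some $u$.

As in [1], a *true model* must also have an injective tangent-space map $\Gamma(z)=\operatorname{col}Dg_0(z)$. Its latent density $p$ is positive on an open set $\Omega\subset\operatorname{int}Z$ and zero elsewhere. A *candidate* is any model $\hat g$ on a $d$-dimensional domain $\hat Z$, with any latent law $\hat p$, such that
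$$(\hat g_u)_\#\hat p=(g_u)_\#p\qquad\text{for every }u.$$

**Definition 1 (Extrapolation domain).** A candidate *reproduces* $z$ if some $\hat z$ satisfies $\hat g_u(\hat z)=g_u(z)$ for all $u$. We write $\operatorname{Ext}(g,\Omega)$ for the interior, in $\mathbb R^d$, of the set reproduced by every candidate.

### 3.2 Extrapolation to the Pair Hull

Let $\pi_i$ and $\pi_{ij}$ denote coordinate projections. The *pair hull* of $\Omega$ is the open set
$$\Omega^{(2)}=\{z:(z_i,z_j)\in\pi_{ij}\Omega\text{ for all }i<j\}.$$
Call $\Omega$ *regular* if it is simply connected and every nonempty slice $\Omega\cap\{z_i=t\}$ is connected. Convex open sets are regular.

**Theorem 1 (Exact extrapolation domain).** *Let $g$ be a true model and let $\Omega$ be regular.*

*(a) For every candidate there are a permutation $\sigma$ and $C^2$ functions $h_i$ on $\pi_i\Omega$, with nowhere vanishing derivatives, such that the map $h(z)_{\sigma(i)}=h_i(z_i)$ satisfies*
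$$\hat g_u(h(z))=g_u(z)\qquad\text{for all }u\text{ and all }z\in\Omega^{(2)}.$$

*(b) If $Z$ is compact and $g$ is $C^\infty$, then $\operatorname{Ext}(g,\Omega)=\Omega^{(2)}$.*

For $d=2$ the pair hull is $\Omega$ itself. For $d\ge4$ and $Z=(-1,1)^d$, every slab $\{z\in Z:|\sum_i z_i|<\epsilon\}$ has pair hull $Z$.

An arbitrarily thin tube around a subspace of dimension at most $\lceil\log_2d\rceil+1$ also suffices. Give the coordinates distinct binary labels, and take the span of $(1,\dots,1)$ and the sign vectors of the label digits. These vectors and their negatives realize all four sign patterns on every pair of coordinates.

**Scope of the assumptions.** Both models satisfy Assumption 1 throughout their domains. This is the inductive bias, in the same sense that additivity is in [2]. Neither independence nor analyticity is assumed, and the learner need not know $\Omega$.

**Proof sketch.** Diversity forces $\partial_i\partial_jg_u$ into the span of $\partial_ig_u$ and $\partial_jg_u$. As a result, agreement on the two-dimensional faces at one corner of a box implies agreement on the box. The cells of agreement therefore form a cube complex whose universal cover is CAT(0). A point of the pair hull gives $d$ pairwise intersecting hyperplanes in that cover. By the Helly property they share a point, which lies over the required combination. Outside the pair hull, a quadrant misses $\Omega$, and we deform the model inside it. Appendices B.2 and B.3 give the details.

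### 3.3 Stability

Write $\|w\|_S$ for the supremum over $S$ of $|w|$, $|\partial_iw|$ and $|\partial_i\partial_jw|$ with $i\ne j$.

**Proposition 1 (Lipschitz continuation).** *Let $\Omega$ be regular and $L\subset\Omega^{(2)}$ compact. Any two models $g,\tilde g$ on $Z$ satisfy*
$$\|g_u-\tilde g_u\|_L\le C\,\|g_u-\tilde g_u\|_\Omega .$$
*The constant depends only on $\Omega$, $L$, an upper bound on the first two derivatives of both models, and a positive lower bound on the singular values of their Jacobians.*

## 4 Beyond Regular Supports

### 4.1 A Local Rule

A *grid* is a finite subdivision of a compact box in $Z$ by coordinate hyperplanes. Its *cells* include faces of every dimension. A subcomplex is *corner-closed* if it contains every cell of dimension at least three whose 2-faces at some vertex all belong to it. The *corner closure* of a set of cells is the smallest corner-closed subcomplex containing them.

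**Proposition 2 (Corner rule).** *For any $\Omega$ and any grid, every candidate reproduces the corner closure of the $d$-cells whose interiors lie in $\Omega$.*

### 4.2 When Observing Every Pair Is Not Enough

**Theorem 2 (Two families of disjoint boxes).** *Let $\mathcal B_1,\mathcal B_2$ be finite families of compact axis-parallel boxes in $\mathbb R^d$, with the boxes of each family pairwise disjoint. Let $z^*$ lie in none of them. There are two smooth true models $g^0,g^1$ on $\mathbb R^d$, with two conditions, positive gains and $d_x=2d$, that agree on all the boxes and satisfy*
$$g^0_u(z^*)\notin g^1_u(\mathbb R^d)\qquad\text{for both }u.$$

Both hypotheses on $\Omega$ in Theorem 1 are therefore needed. Let $S=(0,7)^2$, and let $P$ be the union of the interiors of the disjoint rectangles
$$[0,4]\times[0,2],\quad[5,7]\times[0,4],\quad[3,7]\times[5,7],\quad[0,2]\times[3,7].$$
Both projections of $P$ equal $(0,7)$. Consider two supports.

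- $(P\times(0,7))\cup(S\times(0,1))\subset\mathbb R^3$ is contractible, but has disconnected slices.
- $(P\times S)\cup(S\times P)\subset\mathbb R^4$ is connected and has connected slices, but is not simply connected.

In each case the pair hull is the whole open cube. Yet Theorem 2 gives models that fit the same data and disagree at its center.

### 4.3 Designed and Random Coverage

Divide $Z=[0,1]^3$ into $n^3$ equal cells, and let $\Omega$ be the union of the interiors of the observed cells. Call $\Omega$ *sufficient* if $\operatorname{Ext}(g,\Omega)=(0,1)^3$ for every true model $g$. By Proposition 2, three mutually orthogonal layers of cells are sufficient.

**Corollary 1 (Random cells).** *Observe each cell independently with probability $q$, and fix $\epsilon>0$. As $n\to\infty$, the probability that $\Omega$ is sufficient tends to*
$$1\quad\text{if }q\ge\frac{\pi^2/6+\epsilon}{\log\log n},\qquad\qquad 0\quad\text{if }q\le\frac1{30\log n}.$$

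By comparison, every pair of factor levels is already observed with high probability at $q=3(\log n)/n$.

## 5 Conclusion

Mechanism diversity determines a generator well beyond its training support. On regular supports, a combination is determined when its pairs have been seen, and no larger open set is determined. On other supports, it also matters how the observed pairs are connected.

**Limitations and future work.** The results concern noiseless population laws and make no claim about the contrastive objective of [1]. Proposition 1 compares models in aligned coordinates and is not a sample-complexity bound. Theorem 2 and the lower bound in Corollary 1 are worst-case statements, in which the model depends on the support. An exact characterization for irregular supports remains open, as does the gap in Corollary 1.

# Appendix

**Roadmap.** Appendix A gives the classical tools in the forms we need. Appendix B proves the results.

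## A Notation and Classical Tools

A *box* is a product of compact intervals. Its *directions* are the indices of its nondegenerate sides, and $\|\cdot\|_B$ uses derivatives in those directions only. A *conjugate net* is a $C^2$ immersion $f$ with
$$\partial_i\partial_jf=c_{ij}\,\partial_if+c_{ji}\,\partial_jf\qquad(i\ne j).\tag{1}$$
The coefficients are unique and continuous.

**Lemma 1.** *Every generator in a model is a conjugate net. Every conjugate net satisfies, for distinct $i,j,k$,*
$$\partial_kc_{ij}=c_{ij}c_{jk}+c_{ik}c_{kj}-c_{ij}c_{ik}.\tag{2}$$

*Proof.* The gains are $C^1$, and symmetry of $\partial_i\partial_jg_u$ gives
$$(a_{u,i}-a_{u,j})\,\partial_i\partial_jg_0=\partial_ia_{u,j}\,\partial_jg_0-\partial_ja_{u,i}\,\partial_ig_0.\tag{3}$$
Thus $\partial_i\partial_jg_0\wedge\partial_ig_0\wedge\partial_jg_0$ vanishes on a dense set, and hence everywhere. Differentiating $\partial_ig_u=a_{u,i}\partial_ig_0$ gives (1) for $g_u$.

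For (2), choose a $C^1$ covector field $\ell$ with $\ell\cdot\partial_mf=\delta_{im}$. In the sense of distributions,
$$\partial_k(\ell\cdot\partial_i\partial_jf)-\partial_i(\ell\cdot\partial_j\partial_kf)=\partial_k\ell\cdot\partial_i\partial_jf-\partial_i\ell\cdot\partial_j\partial_kf .$$
The left side is $\partial_kc_{ij}$. Substituting (1) and $\partial_r\ell\cdot\partial_mf=-\ell\cdot\partial_r\partial_mf$ on the right gives (2). That expression is continuous, so the derivative exists classically. ∎

**Lemma 2.** *Let $f,\tilde f$ be conjugate nets on a box $B$ of dimension at least two, with vertex $o$. Then*
$$\|f-\tilde f\|_B\le C\max_F\|f-\tilde f\|_F,$$
*where $F$ ranges over the 2-faces at $o$. The constant depends only on $B$ and the derivative and singular-value bounds of Proposition 1.*

*Proof.* Call the maximum $\delta$. Let $E(s)$ be the supremum of all $|c_{ij}-\tilde c_{ij}|$ and $|\partial_if-\partial_i\tilde f|$ on $\{z\in B:|z-o|_1\le s\}$. On the $(i,j)$-face at $o$, equation (1) gives $|c_{ij}-\tilde c_{ij}|\le C\delta$.

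Integrate (2) from that face, and integrate (1) from the $i$-edge at $o$. Use axis-parallel paths along which $|z-o|_1$ increases. Subtracting the equations for the two nets gives $E(s)\le C\delta+C\int_0^sE$. Grönwall's inequality bounds $E$ by a multiple of $\delta$. Equation (1) then bounds the difference of mixed derivatives, and integration bounds $f-\tilde f$. ∎

For a smooth conjugate net on a compact box, consider the linear systems
$$\partial_my_l=c_{lm}y_l+c_{ml}y_m\qquad(m\ne l),\tag{4}$$
$$\partial_mb_l=c_{lm}(b_m-b_l)\qquad(m\ne l).\tag{5}$$

**Lemma 3.** *Fix a point $o$ and smooth functions $\theta_l(z_l)$. System (4) has a smooth solution on the box with*
$$|y_l(z)-\theta_l(z_l)|\le\Theta(z)\big(e^{C|z-o|_1}-1\big),\tag{6}$$
*where $\Theta(z)$ is the maximum of all $|\theta_m|$ on the box spanned by $o$ and $z$. The same holds for (5). For any solutions $y$ and $b$, the form $\sum_lb_ly_l\,dz_l$ is closed.*

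*Proof.* Write either system as $\partial_my_l=F_{lm}(z,y)$. For distinct $l,m,n$, differentiate $F_{lm}$ in $z_n$ and substitute the system. By (2), the result is symmetric in $m,n$, identically in $y$.

Solve
$$y_l(z)=\theta_l(z_l)+\int\sum_{m\ne l}F_{lm}\,dz_m,$$
where the integral runs along the segment to $z$ from its projection on the $l$-axis through $o$. The $r$th Picard term is bounded by $\Theta(z)(C|z-o|_1)^r/r!$. This gives convergence and (6). Differentiating the recursion gives convergence of all derivatives in the same way.

Put $e_{lm}=\partial_my_l-F_{lm}$. On each slice $z_l=\text{const}$, the form $\sum_{m\ne l}e_{lm}dz_m$ has zero radial component. By the symmetry above, its exterior derivative is a linear combination of the defects $e$. The Poincaré homotopy formula gives $E(s)\le C\int_0^sE$ for $E(s)=\sup_{|z-o|_1\le s}|e|$. Hence $e=0$.

Finally, $\partial_m(b_ly_l)=c_{lm}b_my_l+c_{ml}b_ly_m$ is symmetric in $l,m$. ∎

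We also use two facts about finite-dimensional cube complexes.

- **Gromov's criterion** [11, Chapter II.5]. A simply connected cube complex is CAT(0) if its vertex links are flag simplicial complexes. Flagness means that edges at a vertex which pairwise span squares together span a cube.
- **Helly property** [12]. Finitely many pairwise intersecting hyperplanes of a CAT(0) cube complex have a common point.

A subcomplex $K$ of a grid has flag links exactly when it is corner-closed. In the universal cover of a component of $K$, the hyperplanes are the components of the preimages of the sets $K\cap\{z_i=t\}$, with $t$ the midpoint of a grid interval.

## B Proofs

### B.1 Proof of Proposition 2

Fix a candidate, and put $H=\hat g_0^{-1}\circ g_0$ wherever it is defined. Call a box *matched* if, on that box,

- $\hat g_u\circ H=g_u$ for all $u$, and
- $H(z)_{\sigma(i)}=h_i(z_i)$ for a permutation $\sigma$ and $C^2$ functions $h_i$, with $h_i'\ne0$ in each direction of the box.

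Faces of matched boxes are matched. Steps 1 and 2 adapt the argument of [1] to partial support.

**Step 1: $\Omega$ is reproduced.** The set $\hat g_u(\hat Z)$ is closed and carries the law of condition $u$, so it contains $g_u(\Omega)$. Thus $H_u=\hat g_u^{-1}\circ g_u$ is a $C^2$ local diffeomorphism on $\Omega$ that pushes $p$ to $\hat p$. In particular, for almost every $z\in\Omega$ there is $z'\in\Omega$ with $H_0(z)=H_u(z')$. Shared directions give
$$\Gamma(z)=\operatorname{col}D\hat g_0(H_0(z))=\operatorname{col}D\hat g_u(H_u(z'))=\Gamma(z').$$
Hence $z=z'$. By continuity, $H_u=H$ on $\Omega$.

**Step 2: a $d$-dimensional box with reproduced interior is matched.** Since $\hat g_0$ is a proper embedding, $H$ is defined and $C^2$ on the closed box. There $\hat g_u\circ H=g_u$, and $DH$ is invertible. Differentiating and cancelling $D\hat g_0$ gives
$$(\hat a_{u,m}\circ H-a_{u,i})\,\partial_iH_m=0.$$
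Diversity and continuity imply $\partial_iH_m\,\partial_jH_m=0$ for $i\ne j$. So $DH$ has exactly one nonzero entry in each row and column. This pattern is locally constant, hence constant on the box.

**Step 3: matched cells are corner-closed.** Suppose that all 2-faces of a cell $B$ at a vertex $o$ are matched. Then $H$ maps the edges at $o$ to segments in distinct coordinate directions. Define, on $B$,
$$h(z)=H(o)+\sum_i\big[H(o+(z_i-o_i)e_i)-H(o)\big].$$
This map has the required componentwise form and equals $H$ on those faces. It takes values in $\hat Z$ because $\hat Z$ is a product.

By Lemma 1, both $\hat g_u\circ h$ and $g_u$ are conjugate nets on $B$. They agree on the 2-faces at $o$, so Lemma 2 shows that they agree on $B$. Thus $h=H$, and $B$ is matched.

Every cell in the stated corner closure is therefore matched. ∎

### B.2 Proofs of Theorem 1(a) and Proposition 1

**Lemma 4.** *Let $\Omega$ be regular and $z^*\in\Omega^{(2)}$. There is a grid in which $z^*$ is the center of a $d$-cell and the following holds. The corner closure $K$ of the $d$-cells contained in $\Omega$ contains $z^*$. For every $i$, a path in $K\cap\{z_i=z_i^*\}$ joins $z^*$ to a $d$-cell contained in $\Omega$.*

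*Proof.* The slices $\Omega_i=\Omega\cap\{z_i=z_i^*\}$ are path-connected, and they intersect pairwise because $z^*\in\Omega^{(2)}$. Choose points $q_i\in\Omega_i$ and $q_{ij}=q_{ji}\in\Omega_i\cap\Omega_j$. Join $q_i$ to each $q_{ij}$ inside $\Omega_i$.

These paths define a map from a subdivided complete graph into $\Omega$. Since $\Omega$ is simply connected, the map extends to the cone over that graph. Its image is compact. Choose a grid containing this image, with $z^*$ at the center of a $d$-cell, so fine that every cell meeting the image lies in $\Omega$.

The cone now maps into one component of $K$. Lift it to the universal cover $\tilde K$ of that component, which is CAT(0) by Gromov's criterion. The lifted paths issuing from $q_i$ form a connected set above $\{z_i=z_i^*\}$. They therefore lie in one hyperplane $J_i$.

The lift of $q_{ij}$ belongs to $J_i\cap J_j$. By the Helly property, some point belongs to every $J_i$. Its projection has $i$th coordinate $z_i^*$ for every $i$, so it is $z^*$. Projecting a path in $J_i$ from this point to the lift of $q_i$ gives the last claim. ∎

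**Proof of Theorem 1(a).** By Steps 1 and 2, $H$ is locally componentwise on $\Omega$. Connectedness gives a single permutation $\sigma$. The function $H_{\sigma(i)}$ is locally constant on each slice $\Omega\cap\{z_i=t\}$, hence constant on it. It thus defines a $C^2$ function $h_i$ on $\pi_i\Omega$ with $h_i'\ne0$.

Fix $z^*\in\Omega^{(2)}$ and take the grid of Lemma 4. All cells of $K$ are matched by Appendix B.1. Each cell meeting $\{z_i=z_i^*\}$ has direction $i$. Its componentwise representation specifies which coordinate of $H$ varies with $z_i$, and the value of that coordinate at $z_i^*$.

Two such cells that meet on this hyperplane share a segment in direction $i$, so they specify the same coordinate and value. Following the path of Lemma 4 gives $H(z^*)_{\sigma(i)}=h_i(z_i^*)$. Hence $H(z^*)=h(z^*)$, and $\hat g_u(h(z^*))=g_u(z^*)$. ∎

**Proof of Proposition 1.** The cell centered at $z^*$ in Lemma 4 is obtained from cells in $\Omega$ by finitely many corner completions. Apply Lemma 2 at each completion. The interiors of finitely many such cells cover $L$. ∎

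### B.3 Proof of Theorem 1(b)

Let $z^*\in\operatorname{int}Z\setminus\Omega^{(2)}$. We construct a candidate that reproduces no neighborhood of $z^*$.

**An empty quadrant.** Choose $i,j$ with $(z_i^*,z_j^*)\notin\pi_{ij}\Omega$. This projection is connected, and it meets every horizontal or vertical line in a possibly empty interval. Hence it misses a horizontal ray and a vertical ray from $(z_i^*,z_j^*)$.

The projection lies on one side of the union of these rays, so it misses an open quadrant with that corner. After reflecting coordinates, we may assume that $\Omega$ misses
$$Q=\{z_i>z_i^*,\ z_j>z_j^*\}.$$

**A deformation supported there.** Let $\theta$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Apply Lemma 3 to $g_0$ with $o=z^*$. Solve (4) with only the $i$th datum nonzero, equal to $\theta(z_i-z_i^*)$. Solve (5) with only the $j$th datum nonzero, equal to $\theta(z_j-z_j^*)$.

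By (6), $y$ vanishes on $\{z_i\le z_i^*\}$, and $y_i>0$ at all other points near $z^*$. The same holds for $b$ with $j$ in place of $i$.

The gains $(a_{u,l})_l$ solve (5), by (3). The vectors $(\partial_lg_0)_l$ solve (4). We can therefore define functions vanishing at $z^*$ by
$$\partial_l\psi_u=a_{u,l}y_l,\qquad\partial_lv=b_l\,\partial_lg_0,\qquad\partial_l\omega=b_ly_l.$$
Then $\psi_uv=0$ outside $Q$. Integrating in $z_i$ and in $z_j$ shows that $\psi_0v\ne0$ in $Q$ near $z^*$. Put
$$\hat g_u=g_u-\frac{\epsilon\,\psi_u\,v}{1+\epsilon\omega}.$$
Direct differentiation gives
$$\partial_l\hat g_u=\Big(a_{u,l}-\frac{\epsilon\psi_ub_l}{1+\epsilon\omega}\Big)\Big(\partial_lg_0-\frac{\epsilon y_lv}{1+\epsilon\omega}\Big).$$

By compactness, for small $\epsilon$ these maps are embeddings with shared directions and nonzero gains. Where $g$ is diverse, diversity of $\hat g$ fails for only finitely many $\epsilon$ at each point, because its gains are rational in $\epsilon$. Choose a small $\epsilon\ne0$ that works on a countable dense set. Then $\hat g$ is a model equal to $g$ on $\Omega$, so it is a candidate with $\hat p=p$.

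**The deformation is not a reparametrization.** Suppose $\hat g$ reproduces a cube centered at $z^*$. By Step 2 of Appendix B.1, $H$ is componentwise on that cube. Outside $Q$ we have $H(z)=z$, in particular on all coordinate axes through $z^*$. Hence $H$ is the identity on the cube. This forces $\psi_0v=0$ there, a contradiction. ∎

### B.4 Proof of Theorem 2

We construct two models whose difference is a product of two functions. Each function vanishes on one family of boxes.

**Step 1: gates.** Enlarge each box $B$ to an open box $B^+$ that misses $z^*$, keeping the boxes of each family disjoint. Family $s\in\{1,2\}$ has the following indices, which we call *gates*:

- a gate $(B,i)$ of direction $i$, for each $B\in\mathcal B_s$ and $1\le i\le d$;
- one further gate $*_s$, of direction $s$.

Give $(B,i)$ two compact intervals in the $i$th side of $B^+$. They lie strictly to the left and right of the $i$th side of $B$, and avoid $z_i^*$. Give $*_s$ one interval centered at $z_s^*$. Choose all intervals of the same direction to be disjoint.

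For large $\lambda$, give each gate $\mu$ two smooth functions $\theta_\mu,\vartheta_\mu$ of its coordinate, supported in its intervals. We require their $k$th derivatives to be $O(\lambda^{k-2})$ for $0\le k\le3$.

On each interval of a gate $\mu=(B,i)$, take $\theta_\mu$ proportional to a fixed bump function times $\cos\lambda z_i$, normalized so that $\int(\theta_\mu'')^2=1$. Put $\vartheta_\mu=\theta_\mu$ on the left interval and $\vartheta_\mu=-\theta_\mu$ on the right. For the other two gates, use bump functions scaled by $\lambda^{-2}$, with
$$\theta_{*_1}\equiv0,\quad\vartheta_{*_1}'(z_1^*)\ne0,\qquad\quad\vartheta_{*_2}\equiv0,\quad\theta_{*_2}(z_2^*)\ne0,\quad\theta_{*_2}'(z_2^*)=0.$$

Let $\omega_\mu$ be the primitive of $\theta_\mu''\vartheta_\mu''$ that vanishes at $-\infty$. Then $\chi_B=\prod_i\omega_{(B,i)}$ equals one on $B$ and zero outside $B^+$. Write $W=\operatorname{diag}(\omega_\mu)$, with blocks $W_1,W_2$ for the two families. Both $W$ and $DW$ are bounded uniformly in $z$ and $\lambda$.

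**Step 2: a matrix that detects the boxes.** On the gates of family $s$, define a matrix $N_s$ by
$$(N_sx)_{(B,1)}=-\sum_{B'\ne B}x_{(B',d)},\qquad(N_sx)_{(B,i+1)}=x_{(B,i)},\qquad(N_sx)_{*_s}=-\sum_Bx_{(B,d)}.$$
Every directed cycle of $N_s$ passes through all gates of at least two distinct boxes $B,B'$. Its weight in $N_sW_s$ contains the factor $\chi_B\chi_{B'}=0$. Hence $\det(I-N_sW_s)=1$.

Let $\iota_s$ be the indicator vector of the gates $(B,1)$ and $*_s$. Substitution shows that $y^s=(I-N_sW_s)^{-1}\iota_s$ has entries
$$y^s_{(B,i)}=\Big(1-\sum_{B'\ne B}\chi_{B'}\Big)\prod_{k<i}\omega_{(B,k)},\qquad y^s_{*_s}=1-\sum_B\chi_B.\tag{7}$$
On a box $B\in\mathcal B_s$, all entries vanish except those belonging to $B$.

For $t\in\{0,1\}$, put
$$N^t=\begin{pmatrix}N_1&t\,\iota_1\iota_2^\top\\0&N_2^\top\end{pmatrix},\qquad M^t=(I-N^tW)^{-1}N^t.$$
Here $\det(I-N^tW)=1$, so $M^t$ is a polynomial in the $\omega_\mu$. It is therefore uniformly bounded together with its first derivatives. Also,
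$$\partial_iM^t=M^t(\partial_iW)M^t.\tag{8}$$
The identity $M^1-M^0=(I-N^1W)^{-1}(N^1-N^0)(I-WN^0)^{-1}$ gives
$$M^1-M^0=\begin{pmatrix}0&y^1(y^2)^\top\\0&0\end{pmatrix}.\tag{9}$$

**Step 3: the models.** Set $\alpha_{0,i}=1$, $\alpha_{1,i}=i$ and $X_i=e_i+z_ie_{d+i}\in\mathbb R^{2d}$. For a gate $\mu$ of direction $i$, put
$$\Phi_{u,\mu}=\alpha_{u,i}\vartheta_\mu',\qquad\Psi_\mu=\theta_\mu'X_i-\theta_\mu e_{d+i}.$$
Then $\partial_i\Psi_\mu=\theta_\mu''X_i$. Define
$$g_u^t=\sum_i\alpha_{u,i}\big(z_ie_i+\tfrac12z_i^2e_{d+i}\big)+\sum_{\mu,\nu}\Phi_{u,\mu}M^t_{\mu\nu}\Psi_\nu .$$

At most one gate $\kappa$ of direction $i$ has $z_i$ in one of its intervals. By (8),
$$\partial_ig_u^t=\Big(\alpha_{u,i}+\theta_\kappa''\sum_\mu\Phi_{u,\mu}M^t_{\mu\kappa}\Big)\Big(X_i+\vartheta_\kappa''\sum_\nu M^t_{\kappa\nu}\Psi_\nu\Big),\tag{10}$$
where both correction terms are absent if there is no such gate.

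The second factor does not depend on $u$, and both corrections are $O(\lambda^{-1})$ uniformly. So the directions are shared, and the gains $a_{1,i}=i+O(\lambda^{-1})$ are positive and distinct for large $\lambda$.

The first $d$ coordinates of $g_u^t$ differ from an invertible linear map by a map with Lipschitz constant $O(\lambda^{-1})$. They thus form a diffeomorphism of $\mathbb R^d$. Hence $g_u^t$ is a proper embedding whose image is a graph over those coordinates.

**Step 4: injectivity of $\Gamma$.** Arrange the second factors in (10) as the columns of a matrix, and call its upper $d\times d$ block $T$. Then $T=I+O(\lambda^{-1})$ and $DT=O(1)$. The lower block is $\operatorname{diag}(z)T-R$, where
$$R_{ji}=\vartheta_\kappa''\sum_{\nu\text{ of direction }j}M^t_{\kappa\nu}\theta_\nu .$$
Thus $R=O(\lambda^{-2})$ and $DR=O(\lambda^{-1})$.

The space $\Gamma(z)$ is the graph of the matrix $\operatorname{diag}(z)-RT^{-1}$. For large $\lambda$, the diagonal of this matrix is $z$ plus a contraction of $z$. It therefore determines $z$.

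**Step 5: the difference.** By (9),
$$g_u^1-g_u^0=\Big(\sum_{\mu\text{ in family }1}\Phi_{u,\mu}\,y^1_\mu\Big)\Big(\sum_{\nu\text{ in family }2}y^2_\nu\,\Psi_\nu\Big).$$
On $B\in\mathcal B_s$, the functions $\Phi$ and $\Psi$ of the gates of $B$ vanish. All other entries of $y^s$ vanish by (7). So the $s$th factor is zero on $B$.

At $z^*$ only the gates $*_1,*_2$ contribute, and the difference is a nonzero multiple of $e_{d+2}$. Since the image of $g_u^1$ is a graph over the first $d$ coordinates, it does not contain $g_u^0(z^*)$. ∎

### B.5 Proof of Corollary 1

**Upper bound.** In modified bootstrap percolation, a cell becomes active when it has an active neighbor in each of the three coordinate directions. The three shared faces meet at a vertex, so every activated cell belongs to the corner closure.

Holroyd [13, Theorem 1(i)] proves that all $n^3$ cells become active with probability tending to one when $q=(\pi^2/6+\epsilon)/\log\log n$. Monotonicity in $q$ and Proposition 2 give the claim.

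**Lower bound.** We use the merging argument of Aizenman and Lebowitz [14]. Regard the observed cells of the bottom layer as closed squares. Whenever two rectangles intersect, replace them by their bounding rectangle. The process ends with pairwise disjoint rectangles. Every row and column of every rectangle produced contains an observed square, and each merge at most doubles the longest side.

Let $k=\lceil5\log n\rceil$. If the whole layer is produced, then some rectangle produced has longest side between $k$ and $2k$ cells. That rectangle has at least $k$ disjoint rows or columns, each with at most $2k$ cells, that all contain an observed square. There are at most $n^4$ rectangles. For $q\le1/(30\log n)$ and large $n$, this event therefore has probability at most
$$n^4(2kq)^k\le n^4e^{-k}\le1/n.$$

Otherwise, the final rectangles do not cover the square, since the square is connected. Let $\mathcal B_1$ consist of their products with $[0,1/n]$. Let $\mathcal B_2$ consist of the single box $[0,1]^2\times[1/n,1]$. These families cover $\Omega$ and miss an interior point of $Z$. Restricting the two models of Theorem 2 to $Z$ shows that $\Omega$ is not sufficient. ∎
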